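\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\D}{\operatorname{D}}
\newcommand{\Dw}{\D_\omega}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\col}{\bm{\mathrm{c}}}
\newcommand{\row}{\bm{\mathrm{r}}}
\newcommand{\Mp}{\mathcal{M}_{\mathrm{p}}}
\newcommand{\Md}{\mathcal{M}_{\mathrm{d}}}
\newcommand{\beps}{\bar\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Round}{Round}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tclip}{tclip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
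\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Last-Iterate Convergence for\\ Log-Averaged Mirror Prox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the last iterate of Log-Averaged Mirror Prox (LAMP) yields an $\varepsilon$-optimal transport plan in $\tO(\|C\|_\infty nm\varepsilon^{-1})$ operations and $\O(n+m)$ storage. Burns and Liang obtain this guarantee by reduction to a convergence theorem of Li et al., which we reprove with the same parameters and iteration count. The proof uses one discounted regret inequality twice. Tested against an optimal plan, it shows that a weighted average of the midpoints is nearly optimal. Tested against that average, it shows that the last iterate is close to the average. One Cauchy--Schwarz estimate in a local norm shows that the discretization error is nonpositive. The two guarantees of Burns and Liang for unregularized LAMP also follow in a few lines.
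\end{abstract}

\section{Introduction}\label{sec:intro}
Let $r\in\R^n$ and $c\in\R^m$ be probability vectors, and let $C\in\R_+^{n\times m}$ be a matrix of costs. Discrete optimal transport (OT) asks for a solution of
\begin{equation}\label{prob:ot}
\min_{X\in\Pi(r,c)}\inner{C}{X},
\end{equation}
where $\Pi(r,c)$ consists of the nonnegative matrices with row sums $r$ and column sums $c$. Sinkhorn's algorithm~\cite{cuturi} reaches additive error $\varepsilon$ in $\tO(\|C\|_\infty^2nm\varepsilon^{-2})$ operations~\cite{dgk}. Dual extrapolation~\cite{jst} needs only $\tO(\|C\|_\infty nm\varepsilon^{-1})$, but it outputs an averaged plan. Building on~\cite{cen}, Li et al.~\cite{li} proved the same complexity for the last iterate of an entropy-regularized Primal-Dual Mirror Prox (PDMP) method. Burns and Liang~\cite{bl} then introduced Log-Averaged Mirror Prox (LAMP), which generates the PDMP iterates in $\O(n+m)$ storage. Their complexity theorem~\cite[Theorems 3.3 and F.1]{bl} imports the analysis of~\cite{li}, which is the only earlier proof we know. This note contributes the following:
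\begin{enumerate}
\item We prove the complexity theorem from first principles (Theorem~\ref{thm:main}), for a range of constants that includes the explicit ones of~\cite{li}. We compare the last iterate with an average of the algorithm's own midpoints, so the solution of the regularized saddle-point problem never appears. The only estimate specific to PDMP is a scalar curvature bound (Lemma~\ref{lem:curvature}).
\item We recover both guarantees of~\cite[Proposition 3.4]{bl} for unregularized LAMP (Proposition~\ref{prop:unreg}). The ergodic bound is a special case of a lemma already needed for the theorem. The last-iterate certificate follows from the Gibbs variational principle, with its constant $4$ reduced to $5/2$.
\end{enumerate}
Appendices~\ref{app:deferred} and~\ref{app:analysis} contain the complete proofs. Apart from calculus, they use only Pinsker's inequality. Section~\ref{sec:discussion} identifies the ideas taken from earlier work.

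\section{Preliminaries}
We write $\row(X)$ and $\col(X)$ for the vectors of row and column sums of $X$, and $\Delta_r=\{X\in\R_+^{n\times m}:\row(X)=r\}$. Norms and inner products of matrices are entrywise. A convex function $f$ has Bregman divergence $\D_f(x\|y)=f(x)-f(y)-\inner{\nabla f(y)}{x-y}$. For $X,Y\in\Delta_r$, let $\KL(X\|Y)=\sum_{ij}X_{ij}\log(X_{ij}/Y_{ij})$. Pinsker's inequality states that $\|X-Y\|_1^2\le2\KL(X\|Y)$.

To exclude trivial cases, we assume that $m\ge2$, that $C\ne0$, and that rows with $r_i=0$ have been deleted. The normalized cost $A=C/(2\|C\|_\infty)$ has entries in $[0,1/2]$. As in~\cite{bl}, entries of $C$ are available on demand and do not count toward storage.

\subsection{Optimal Transport}
Fix a minimizer $X^*$ of~\eqref{prob:ot}. An \emph{$\varepsilon$-solution} is a plan $X\in\Pi(r,c)$ with $\inner{C}{X-X^*}\le\varepsilon$. Every plan qualifies when $\varepsilon\ge\|C\|_\infty$.

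On $X\in\Delta_r$, the rounding procedure of~\cite{awr} acts as follows. Scale each column with $\col(X)_j>c_j$ down to mass $c_j$, call the result $X'$, and set
\[
\Round(X)=X'+\frac{d_rd_c^\top}{\|d_c\|_1},\qquad d_r=r-\row(X'),\qquad d_c=c-\col(X').
\]
The correction is omitted when $d_c=0$.

\subsection{Penalty and Saddle-Point Formulations}
We measure the quality of $X\in\Delta_r$ by an $\ell_1$-penalized gap of the type used in~\cite{jst},
\[
P(X)=2\inner{A}{X-X^*}+\tfrac12\|\col(X)-c\|_1 .
\]
\begin{lemma}\label{lem:round}
For $X,Y\in\Delta_r$, we have $\Round(X)\in\Pi(r,c)$ and
\[
\inner{C}{\Round(X)-X^*}\le\|C\|_\infty P(X),\qquad |P(X)-P(Y)|\le\|X-Y\|_1 .
\]
\end{lemma}

For $z=(X,\theta)$ in $\Z=\Delta_r\times[-1,1]^m$, define the saddle function and its gradient field by
\[
K(X,\theta)=\inner{A}{X}+\inner{\theta}{\col(X)-c},\qquad F(z)=\bigl(A+\one_n\theta^\top,\;c-\col(X)\bigr).
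\]
The gap of $z'=(X',\theta')$ against a comparator $z$ is
\[
G(z',z)=\inner{F(z')}{z'-z}=K(X',\theta)-K(X,\theta').
\]
It is affine in $z'$. We will use its values at two comparators:
\begin{equation}\label{eq:comparators}
G(z',z')=0,\qquad G(z',z)=\tfrac12P(X')\quad\text{for }z=\bigl(X^*,\tfrac14\sign(\col(X')-c)\bigr).
\end{equation}

\section{Log-Averaged Mirror Prox}\label{sec:lamp}
This section recalls the method and then states two lemmas from which its convergence follows.

\subsection{Mirror Steps and Log-Averaging}
The parameters are a primal step $a>0$, a dual step $b>0$, a clipping level $\beta>0$, a weight $\alpha>0$, and a discount $\delta\in[0,1]$ that encodes the entropic regularization. Appendix~\ref{app:translation} converts them to the notation of~\cite{bl,li}. With $c^\alpha=c+(\alpha/m)\one_m$, the mirror steps and the dual-to-primal map are
\begin{align*}
\Mp(X;\theta)_{ij}&\propto X_{ij}^{1-\delta}\exp[-a(A_{ij}+\theta_j)],\\
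\Md(\theta;X)_j&=\tanh\Bigl[(1-\delta)\artanh\theta_j+b\,\frac{\col(X)_j-c_j}{c_j^\alpha}\Bigr],\\
\Gamma(s,\nu)_{ij}&\propto\exp[-s(A_{ij}+\nu_j)].
\end{align*}
Here $\propto$ means that row $i$ is normalized to have sum $r_i$. The map $\tclip(\cdot,\beta)$ truncates every coordinate to $[-\tanh(\beta/2),\tanh(\beta/2)]$.

\begin{algorithm}[H]
\caption{Log-Averaged Mirror Prox~\cite{bl}}\label{alg:lamp}
\begin{algorithmic}
\REQUIRE $C$, $r$, $c$, parameters $a,b,\alpha,\beta,\delta$, and $T\ge1$. Start from $s_0=0$ and $\theta^0=\nu^0=\zero_m$.
\FOR{$t=0$ to $T-1$}
\STATE \textbf{Step 1)} Set $s_{t+1}=(1-\delta)s_t+a$ and compute
\begin{align*}
\bar\nu^{t+1}&=\nu^t+\frac{a}{s_{t+1}}(\theta^t-\nu^t), & \bar\theta^{t+1}&=\Md\bigl(\theta^t;\Gamma(s_t,\nu^t)\bigr),\\
\nu^{t+1}&=\nu^t+\frac{a}{s_{t+1}}(\bar\theta^{t+1}-\nu^t), & \hat\theta^{t+1}&=\Md\bigl(\theta^t;\Gamma(s_{t+1},\bar\nu^{t+1})\bigr),\\
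\theta^{t+1}&=\tclip(\hat\theta^{t+1},\beta).
\end{align*}
\ENDFOR
\STATE \textbf{Step 2)} \textbf{return} $\Round(\Gamma(s_T,\nu^T))$.
\end{algorithmic}
\end{algorithm}

Write $X^t=\Gamma(s_t,\nu^t)$ and $\bar X^t=\Gamma(s_t,\bar\nu^t)$, so that $X^0_{ij}=r_i/m$. Parts (a) and (c) below are due to~\cite{bl} and say that LAMP runs PDMP in linear space. The identity that proves (a) also gives the stability property (b).

\begin{proposition}\label{prop:lamp}
Algorithm~\ref{alg:lamp} has the following properties:
\begin{itemize}
\item[a)] $\bar X^{t+1}=\Mp(X^t;\theta^t)$ and $X^{t+1}=\Mp(X^t;\bar\theta^{t+1})$;
\item[b)] all ratios $\bar X^{t+1}_{ij}/X^t_{ij}$ and $X^{t+1}_{ij}/X^t_{ij}$ lie in $[e^{-5a},e^{5a}]$;
\item[c)] it uses $\O(nmT)$ operations and $\O(n+m)$ storage, and it returns a representation from which any entry of the plan can be computed in $\O(1)$ operations.
\end{itemize}
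\end{proposition}

\subsection{From Ergodic to Last-Iterate Guarantees}
Let $h(x)=\int_0^x\artanh y\,dy$, which maps $[-1,1]$ into $[0,\log2]$. On $\Z$, we use the regularizer
\[
\omega(X,\theta)=\KL(X\|X^0)+\frac ab\sum_{j}c_j^\alpha h(\theta_j),\qquad 0\le\omega\le\Omega:=\log m+\frac ab(1+\alpha)\log2 .
\]
Its divergence is $\Dw(z\|z')=\KL(X\|X')+\frac ab\sum_jc^\alpha_j\D_h(\theta_j\|\theta'_j)$. Put $z^t=(X^t,\theta^t)$, $\bar z^t=(\bar X^t,\bar\theta^t)$, and $\hat z^t=(X^t,\hat\theta^t)$. The discretization error of iteration $t\ge1$ is
\[
E_t=\Dw(\bar z^t\|\hat z^t)-(1-\delta)\Dw(\bar z^t\|z^{t-1}).
\]
Given $T$, let $\lambda_t=(1-\delta)^{T-t}$ and define
\[
\gamma=(1-\delta)^T,\qquad W=\sum_{t=1}^T\lambda_t,\qquad \tilde z=(\tilde X,\tilde\theta)=\frac1W\sum_{t=1}^T\lambda_t\bar z^t,\qquad D_T=\sum_{t=1}^T\lambda_tE_t .
\]
Thus $\delta W=1-\gamma$. Algorithm~\ref{alg:lamp} never forms the average $\tilde z$. The first lemma evaluates one regret inequality at the two comparators in~\eqref{eq:comparators}, and it holds for all step sizes.

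\begin{lemma}\label{lem:regret}
Suppose that $\beta\ge\log2$, and let $\kappa=(a/b)(1+\alpha)e^{-\beta}$. Then, for all $T\ge1$,
\begin{align}
P(\tilde X)&\le\frac{2(\Omega+D_T)}{aW},\label{ineq:ergodic}\\
\KL(\tilde X\|X^T)&\le\gamma\Omega+D_T+W\kappa.\label{ineq:tracking}
\end{align}
\end{lemma}

The second lemma removes $D_T$ from both bounds.

\begin{lemma}\label{lem:error}
Suppose that
\begin{equation}\label{cond:steps}
\alpha\le1,\qquad\beta\ge\log m,\qquad\delta\le a,\qquad b\ge\max\{1,15\beta a\},\qquad ab\le\alpha/48 .
\end{equation}
Then $E_t\le0$ for all $t\ge1$, and hence $D_T\le0$.
\end{lemma}

Substituting the parameters of~\cite{li} gives the main theorem.

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,\|C\|_\infty)$ and $\beps=\varepsilon/\|C\|_\infty$. Fix positive constants with $C_3\le1$, $C_2^2/C_3\le1/1600$, and $C_2\sqrt{C_1}\ge1/4$. Choose
\begin{equation}\label{def:parameters}
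\begin{gathered}
\alpha=C_3,\qquad\beta=C_1\log\frac m\beps,\qquad\hat\eta=\frac{C_2^2\,\beps}{\sqrt\beta\log m},\\
\frac{C_2}{2\sqrt\beta}\le a\le\frac{C_2}{\sqrt\beta},\qquad15\beta a\le b\le15C_2\sqrt\beta,\qquad\hat\eta\le\delta\le2\hat\eta .
\end{gathered}
\end{equation}
Then the following statements hold:
\begin{itemize}
\item[a)] for every $T\ge2\hat\eta^{-1}\log(m/\beps)$, the output $\Round(X^T)$ is an $\varepsilon$-solution of~\eqref{prob:ot};
\item[b)] for every $T\ge2\hat\eta^{-1}$, the plan $\Round(\tilde X)$ is an $\varepsilon$-solution of~\eqref{prob:ot}.
\end{itemize}
In particular, LAMP finds an $\varepsilon$-solution in $\tO(\|C\|_\infty nm\varepsilon^{-1})$ operations and $\O(n+m)$ storage.
\end{theorem}

Part (a) is~\cite[Theorems 3.3 and F.1]{bl}. The intervals in~\eqref{def:parameters} accommodate the factor-of-two differences between the conventions of~\cite{bl} and~\cite{li}. The explicit constants $(C_1,C_2,C_3)=(124,0.024,1)$ of~\cite{li} are admissible, and the leading factor $2$ in (a) is the one given there.

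The iteration count in~\cite[Theorem F.1]{bl} is first written as $\O(\hat\eta^{-1}\log(m/\beps))$, in agreement with~\cite{li} and with (a). It is then rewritten as $\O(\beps^{-1}\log m\log(m/\beps))$. This substitution drops the factor $\sqrt\beta$ in $\hat\eta^{-1}$, which does not affect the $\tO$ bound. We do not claim the rewritten count for the last iterate. By (b), the averaged plan does meet it.

We next turn to the unregularized parameters that~\cite{bl} recommends in practice. For these, $\tilde X$ is the uniform average of the midpoints, and $D_T$ is the sum of the same name in~\cite[Proposition 3.4]{bl}.

\begin{proposition}\label{prop:unreg}
Let $a=b=1$, $\delta=0$, $\beta=\log3$, and $\alpha>0$. Then, for all $T\ge1$,
\begin{itemize}
\item[a)] $\displaystyle\inner{C}{\Round(X^T)-X^*}\le\frac52\|C\|_\infty\|\col(X^T)-c\|_1+\frac{2\|C\|_\infty\log m}{T}$;
\item[b)] $\displaystyle\inner{C}{\Round(\tilde X)-X^*}\le\frac{2\|C\|_\infty[\log m+(1+\alpha)\log2+D_T]}{T}$.
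\end{itemize}
\end{proposition}

\section{Discussion}\label{sec:discussion}
The closest argument is that of Li et al.~\cite[Section 5]{li}, and we keep two of its ideas. A column of large mass must have been overloaded long enough to saturate its dual variable, and clipping costs only $\O(e^{-\beta})$ in divergence. Their proof follows~\cite{cen} in contracting toward the regularized equilibrium. It estimates the extragradient error separately over two sets of columns, and its one-step stability bound for the primal entries has an additive term $e^{-\beta}$ that must be carried along the trajectory.

These three ingredients are not needed here. The comparator $\tilde z$ replaces the equilibrium, together with its optimality conditions and its regularization bias. The log-averaged form of the iterates makes stability purely multiplicative. Finally, saturation is recorded as one curvature inequality valid for every column, so a single estimate gives $E_t\le0$ with no remainder.

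That estimate follows the local-norm argument of Cohen, Sidford, and Tian~\cite[Theorem 2]{cst} for Sherman's regularizer~\cite{sherman}. In their setting, the dual curvature dominates the current marginal by construction. Lemma~\ref{lem:curvature} shows that the separable regularizer $\omega$ has this property along the trajectory. The one-step identity behind Lemma~\ref{lem:regret} is the usual mirror prox computation~\cite{nemirovski}, with regularization as in~\cite{cen}. We do not know an earlier use of the discounted average as its comparator. Implicit storage of multiplicative iterates appears in~\cite{assadi} as well as~\cite{bl}. Lemma~\ref{lem:round} specializes~\cite{awr}, and the factor $1/2$ in its cost bound also appears in~\cite[Proposition 3]{chin}.

In~\cite[Appendix D]{bl}, both parts of Proposition~\ref{prop:unreg} come from telescoping a single-step bound, at the end of a sequence of nine lemmas. Our proof of (a) does not use the dynamics at all: the certificate holds for $\Gamma(T,\nu)$ with any $\nu\in[-1,1]^m$.

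\section*{Limitations and Future Work}
\textbf{Practical Step Sizes.} Lemmas~\ref{lem:regret} and~\ref{lem:error} allow $\delta=0$, and then give the ergodic rate $P(\tilde X)\le2\Omega/(aT)$ under~\eqref{cond:steps}. The choice $a=b=1$ violates~\eqref{cond:steps}, and we have no bound on $D_T$ for it.

\noindent\textbf{Unregularized Last Iterates.} When $\delta=0$, we have $\gamma=1$, and~\eqref{ineq:tracking} no longer forces $X^T$ toward $\tilde X$. The question of~\cite{bl} about last-iterate convergence in that regime is not addressed here.

\begin{thebibliography}{99}
\bibitem{awr} J.~Altschuler, J.~Niles-Weed, and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In \emph{NeurIPS}, 2017.
\bibitem{assadi} S.~Assadi, A.~Jambulapati, Y.~Jin, A.~Sidford, and K.~Tian. Semi-streaming bipartite matching in fewer passes and optimal space. In \emph{SODA}, 2022.
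\bibitem{bl} M.~X. Burns and J.~Liang. Log-averaged mirror prox for fast, large-scale optimal transport in linear space. arXiv:2511.11359, revision of November 13, 2026.
\bibitem{cen} S.~Cen, Y.~Wei, and Y.~Chi. Fast policy extragradient methods for competitive games with entropy regularization. \emph{J. Mach. Learn. Res.}, 25, 2024. arXiv:2105.15186.
\bibitem{chin} S.~J.~K. Chin and M.~Schiffer. Annealed Sinkhorn with momentum: Certified unregularized optimal transport in linear memory. arXiv:2609.33814, 2026.
\bibitem{cst} M.~B. Cohen, A.~Sidford, and K.~Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. In \emph{ITCS}, 2021. Numbering as in arXiv:2011.06572.
\bibitem{cuturi} M.~Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. In \emph{NeurIPS}, 2013.
\bibitem{dgk} P.~Dvurechensky, A.~Gasnikov, and A.~Kroshnin. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. In \emph{ICML}, 2018.
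\bibitem{jst} A.~Jambulapati, A.~Sidford, and K.~Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. In \emph{NeurIPS}, 2019.
\bibitem{li} G.~Li, Y.~Chen, Y.~Huang, Y.~Chi, H.~V. Poor, and Y.~Chen. Fast computation of optimal transport via entropy-regularized extragradient methods. \emph{SIAM J. Optim.}, 35:1330--1363, 2025. Numbering as in arXiv:2301.13006, June 2024.
\bibitem{nemirovski} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15:229--251, 2004.
\bibitem{sherman} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.
\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{app:deferred}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:round}}]
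The vectors $d_r$ and $d_c=(c-\col(X))_+$ are nonnegative, and both have mass $\frac12\|\col(X)-c\|_1$. The rank-one correction therefore restores both marginals and costs at most $\frac12\|C\|_\infty\|\col(X)-c\|_1$. Since $\inner{C}{X'}\le\inner{C}{X}$, the first bound follows. For the second, $X-Y$ has total mass zero and the entries of $2A$ are within $\frac12$ of $\frac12$. Hence each of the two terms of $P$ changes by at most $\frac12\|X-Y\|_1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lamp}}]
a) The updates of $s$ and $\nu$ give
\begin{equation}\label{eq:exponent}
s_{t+1}(A_{ij}+\nu_j^{t+1})=(1-\delta)s_t(A_{ij}+\nu_j^t)+a(A_{ij}+\bar\theta_j^{t+1}).
\end{equation}
The same identity holds with $(\bar\nu^{t+1},\theta^t)$ in place of $(\nu^{t+1},\bar\theta^{t+1})$. Negate, exponentiate, and normalize the rows.

b) By induction, $\delta s_t\le a$ and $\nu^t\in[-1,1]^m$. Both $A_{ij}+\nu^t_j$ and $A_{ij}+\bar\theta^{t+1}_j$ lie in $[-1,3/2]$, so~\eqref{eq:exponent} differs from $s_t(A_{ij}+\nu_j^t)$ by at most $5a/2$. Each exponential, and hence each row normalizer, changes by a factor in $[e^{-5a/2},e^{5a/2}]$. The midpoint is handled in the same way.

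c) The marginals of $\Gamma(s,\nu)$, with or without column scaling, can be accumulated one row at a time in $\O(nm)$ operations and $\O(n+m)$ storage. The output is represented by $s_T$, $\nu^T$, the row normalizers, the column scalings, $d_r$, and $d_c/\|d_c\|_1$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:lamp}}\label{app:analysis}
Every iterate has positive primal entries and dual coordinates in $(-1,1)$, so $\omega$ is smooth near it. Taking $\log$ in Proposition~\ref{prop:lamp}(a) and $\artanh$ in the dual updates gives
\begin{equation}\label{eq:mirror}
\nabla\omega(\bar z^{t+1})\equiv(1-\delta)\nabla\omega(z^t)-aF(z^t),\qquad
\nabla\omega(\hat z^{t+1})\equiv(1-\delta)\nabla\omega(z^t)-aF(\bar z^{t+1}).
\end{equation}
Here $\equiv$ ignores, in the primal block, a matrix that is constant along each row. Such a matrix is orthogonal to all differences of points of $\Delta_r$.

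\begin{proof}[\textbf{Proof of Lemma~\ref{lem:regret}}]
Fix $z=(X,\theta)\in\Z$. Pair the second relation in~\eqref{eq:mirror} with $\bar z^{t+1}-z$, and apply the identity
\[
\inner{\nabla\omega(y)}{\bar z^{t+1}-z}=\Dw(z\|y)-\Dw(\bar z^{t+1}\|y)+\omega(\bar z^{t+1})-\omega(z)
\]
at $y=z^t$ and $y=\hat z^{t+1}$. This gives
\begin{equation}\label{eq:one_step}
aG(\bar z^{t+1},z)+\delta\omega(\bar z^{t+1})+\Dw(z\|\hat z^{t+1})=(1-\delta)\Dw(z\|z^t)+\delta\omega(z)+E_{t+1}.
\end{equation}

To account for clipping, note that $\frac{d}{du}\D_h(\theta_j\|\tanh u)=\tanh u-\theta_j$. Lowering $u$ from $\hat u>\beta/2$ to $\beta/2$ thus changes this divergence by
\[
\int_{\beta/2}^{\hat u}(\theta_j-\tanh u)\,du\le\int_{\beta/2}^\infty2e^{-2u}\,du=e^{-\beta},
\]
and the change is nonpositive if $\theta_j\le\tanh(\beta/2)$. Clipping from below is symmetric. Hence $\Dw(z\|z^{t+1})\le\Dw(z\|\hat z^{t+1})+\kappa_z$, where $\kappa_z=0$ if $\|\theta\|_\infty\le\tanh(\beta/2)$ and $\kappa_z=\kappa$ otherwise.

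Insert this bound in~\eqref{eq:one_step}, multiply by $\lambda_{t+1}$, and sum over $0\le t<T$. The divergences telescope to $\Dw(z\|z^T)-\gamma\Dw(z\|z^0)$, and $\Dw(z\|z^0)=\omega(z)$. Since $G(\cdot,z)$ is affine, $\omega$ is convex, and $\delta W=1-\gamma$, we obtain
\begin{equation}\label{ineq:regret}
aW\,G(\tilde z,z)+\Dw(z\|z^T)\le\omega(z)-(1-\gamma)\omega(\tilde z)+D_T+W\kappa_z\qquad\text{for all }z\in\Z.
\end{equation}

Now use~\eqref{eq:comparators}. The choice $z=(X^*,\frac14\sign(\col(\tilde X)-c))$ has $\kappa_z=0$, because $\tanh(\beta/2)\ge1/3$, and it yields~\eqref{ineq:ergodic}. The choice $z=\tilde z$ yields $\Dw(\tilde z\|z^T)\le\gamma\omega(\tilde z)+D_T+W\kappa$, which implies~\eqref{ineq:tracking}.
\end{proof}

For Lemma~\ref{lem:error}, we need the dual curvature $c_j^\alpha h''(x)=c_j^\alpha/(1-x^2)$ to dominate the current mass of column $j$. Observe that~\eqref{cond:steps} implies $\delta\le a\le1/48$.

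\begin{lemma}\label{lem:curvature}
Assume~\eqref{cond:steps}. For all $t\ge0$, all $j$, and all $x$ in the convex hull of $\{\theta_j^t,\bar\theta_j^{t+1},\hat\theta_j^{t+1}\}$,
\[
(1-x^2)\,\col(X^t)_j\le6c_j^\alpha/\alpha .
\]
\end{lemma}
\begin{proof}
Let $w=c_j^\alpha/\alpha$, so that $w\ge c_j^\alpha\ge c_j$ and $w\ge1/m$. We may assume that $\col(X^t)_j>6w$. For $N=\lceil\beta/b\rceil$, we have $5a(N+1)\le\frac13+10a<\log2$. Proposition~\ref{prop:lamp}(b) then gives
\[
\col(X^k)_j>3w\quad\text{and}\quad\col(\bar X^{k+1})_j>3w\qquad\text{for }\max\{0,t-N\}\le k\le t .
\]
Since $\col(X^0)_j=1/m\le w$, this forces $t>N$. Write $u_k=\artanh\theta_j^k\in[-\beta/2,\beta/2]$. For $t-N\le k\le t$, the dual updates and the bound $\delta\beta/2\le b$ imply
\begin{equation}\label{ineq:drift}
\min\{\artanh\bar\theta_j^{k+1},\artanh\hat\theta_j^{k+1}\}\ge(1-\delta)u_k+2b\ge u_k+b .
\end{equation}
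Thus $u_{k+1}\ge\min\{u_k+b,\beta/2\}$, and $Nb\ge\beta$ gives $u_t=\beta/2$. By~\eqref{ineq:drift} with $k=t$, we get $x\ge\tanh(\beta/2)$. Therefore $1-x^2\le4e^{-\beta}\le4/m\le4w$, which suffices because $\col(X^t)_j\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:error}}]
Fix $t\ge0$, and abbreviate $z=z^t$, $\bar z=\bar z^{t+1}$, and $\hat z=\hat z^{t+1}$. The Hessian of $\omega$ is diagonal. At any $(X,\theta)$ in the triangle spanned by these three points, Proposition~\ref{prop:lamp}(b) and Lemma~\ref{lem:curvature} bound its entries from below:
\[
\frac1{X_{ij}}\ge\frac1{2X^t_{ij}},\qquad\frac ab\cdot\frac{c_j^\alpha}{1-\theta_j^2}\ge\frac{a\alpha}{6b}\col(X^t)_j\ge8a^2\col(X^t)_j .
\]
On this triangle, $\omega$ is therefore $1$-strongly convex in the norm
\[
\|(Y,\xi)\|_t^2=\sum_{ij}\Bigl(\frac{Y_{ij}^2}{2X^t_{ij}}+8a^2X^t_{ij}\xi_j^2\Bigr).
\]
The two weights in each summand have geometric mean $2a$. Put $(Y,\xi)=\bar z-z$ and $(Y',\xi')=\bar z-\hat z$. Subtracting the two relations in~\eqref{eq:mirror} and applying the Cauchy--Schwarz inequality, we obtain
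\begin{align*}
\Dw(\bar z\|\hat z)+\Dw(\hat z\|\bar z)&=\inner{\nabla\omega(\bar z)-\nabla\omega(\hat z)}{\bar z-\hat z}\stackrel{\eqref{eq:mirror}}{=}a\inner{F(\bar z)-F(z)}{\bar z-\hat z}\\
&=a\sum_{ij}(\xi_jY'_{ij}-Y_{ij}\xi'_j)\le\tfrac12\|\bar z-z\|_t\,\|\bar z-\hat z\|_t\\
&\le\tfrac12\Dw(\bar z\|z)+\tfrac12\Dw(\hat z\|\bar z).
\end{align*}
The last line uses $2xy\le x^2+y^2$ and strong convexity. Hence $\Dw(\bar z\|\hat z)\le\frac12\Dw(\bar z\|z)$, and $\delta\le\frac12$ gives $E_{t+1}\le0$.
\end{proof}

It remains to substitute the parameters.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The hypotheses give $C_2\le1/40$, $C_1\ge100$, and
\[
b\ge\tfrac{15}2C_2\sqrt{C_1\log2}>1,\qquad ab\le15C_2^2<\frac\alpha{48},\qquad\frac{C_2\beps}{\log m}\le\frac\delta a\le\frac{4C_2\beps}{\log m}<1 .
\]
Thus~\eqref{cond:steps} holds, and $D_T\le0$ by Lemma~\ref{lem:error}. Also, $\Omega\le1.1\log m$ and $\kappa\le2ae^{-\beta}$. In both (a) and (b), we have $\gamma\le e^{-\hat\eta T}\le1/4$, so $3/(4\delta)\le W\le1/\delta$. Hence
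\[
P(\tilde X)\stackrel{\eqref{ineq:ergodic}}{\le}\frac83\cdot\frac\delta a\,\Omega\le12C_2\beps\le0.3\beps,
\]
and Lemma~\ref{lem:round} proves (b).

In (a), we further have $\gamma\le(\beps/m)^2$. Using Pinsker's inequality, $e^{-\beta}=(\beps/m)^{C_1}$, and $1/C_2\le4\sqrt{C_1}$, we get
\[
\|\tilde X-X^T\|_1^2\stackrel{\eqref{ineq:tracking}}{\le}2\gamma\Omega+\frac{4a}\delta e^{-\beta}\le\beps^2\,\frac{\log m}{m^2}\Bigl(2.2+16\sqrt{C_1}\,2^{2-C_1}\Bigr)\le0.4\beps^2,
\]
since $m^{-2}\log m\le0.174$ and the bracket is less than $2.25$. By Lemma~\ref{lem:round}, $P(X^T)\le0.3\beps+0.7\beps=\beps$, so $\Round(X^T)$ is an $\varepsilon$-solution.

The least $T$ allowed in (a) is $\O(\beps^{-1}\log m\log^{3/2}(m/\beps))$. Proposition~\ref{prop:lamp}(c) then gives the operation and storage bounds.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:unreg}}]
Here $s_T=W=T$.

a) By the definition of $\Gamma$, the function $TK(X,\nu^T)+\KL(X\|X^0)$ differs from $\KL(X\|X^T)$ by a constant on $\Delta_r$. It is therefore minimized at $X^T$. Comparison with $X^*$ gives
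\[
\inner{A}{X^T-X^*}\le-\inner{\nu^T}{\col(X^T)-c}+\frac{\KL(X^*\|X^0)}T\le\|\col(X^T)-c\|_1+\frac{\log m}T .
\]
The claim follows from Lemma~\ref{lem:round}.

b) Combine~\eqref{ineq:ergodic} with Lemma~\ref{lem:round}.
\end{proof}

\section{Translation of Parameters}\label{app:translation}
Li et al.~\cite{li} use the variables $p_{ij}=X_{ij}/r_i$ and $\mu_{j,\pm}=(1\pm\theta_j)/2$, so that $\artanh\theta_j=\frac12\log(\mu_{j,+}/\mu_{j,-})$. In their notation, $a=\eta_{p,i}r_i$, $b=\eta_{\mu,j}c_j^\alpha$, $\delta=\eta$, and $\beta=B$. Their parameter choice is
\[
(a,b,\delta)=\bigl(C_2/\sqrt\beta,\;15C_2\sqrt\beta,\;\hat\eta\bigr).
\]

The closed-form updates of Burns and Liang~\cite{bl}, with the dual regularization that their Theorem F.1 requires, correspond to
\[
a=2\|C\|_\infty\tau_1,\qquad b=2\|C\|_\infty\tau_2,\qquad\delta=\tau_1\eta=\tau_2\eta_\mu,\qquad s_t=2\|C\|_\infty/\eta_t .
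\]
Their parameters give the same $a$ and $b$ as above, with $\delta=2\hat\eta$. If the steps are instead derived from the halved objective in their Appendix F, then $a$ and $b$ are halved. Each of these choices satisfies~\eqref{def:parameters}. In the units of $C$, the primal regularization weight is $2\|C\|_\infty\delta/a=\Theta(\varepsilon/\log m)$, as in~\cite[Theorem 3.3]{bl}. Finally, their dual entropy $H_c^\alpha(\theta)$ equals $\sum_jc_j^\alpha h(\theta_j)$ up to a constant, so the two generate the same divergence.

\end{document}
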